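# Second-Order Minimax Smoothing of Gaussian Repeated Measurements Data

Claude

*Autonomous unpublished manuscript*

When $m$ curves with a continuous correlation function are measured at the same $n$ points, a kernel estimator improves on the sample mean only in a second-order term. Hart and Wehrly (1986) computed that term. We determine how large the gain can be for an arbitrary estimator, and whether it can be obtained when the correlation is unknown. The errors are Gaussian, the design is equally spaced, and squared error is averaged over the design points. In the asymptotic results the errors are stationary, the mean curve ranges over a Sobolev class of order $r$, and $m,n\to\infty$ at any relative rate.

We construct a data-based smoother that, for $m\ge4$, never has larger risk than the sample mean, whatever the mean curve and the covariance matrix. Suppose that the spectral density of the errors is eventually nonincreasing and has an infinite $r$th absolute moment. Then the same smoother attains the exact asymptotic minimax gain, without knowledge of the correlation, of $r$, or of the radius of the class.

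When that moment is finite and positive, the minimax gain is of order $m^{-2}$, and its constant is a limit of Dirichlet eigenvalues. If the class is known, this constant can be attained with the correlation unknown. No linear smoother attains it, and neither does any estimator that is never worse than the sample mean. For $r=2$ the moment is finite exactly when the correlation function is twice differentiable.

KEY WORDS: Growth curves; Correlated errors; Second-order efficiency; Stein estimation; Unknown covariance; Pinsker bound.

## 1. INTRODUCTION

Consider $m$ independent curves with mean $f$ and covariance $\sigma^2\rho(x-x')$, each recorded at the same $n$ points of $[0,1]$. At every design point the sample mean $\bar y$ has mean squared error (MSE) $\sigma^2/m$. Hart and Wehrly (1986) showed that a well-tuned kernel estimator has the same leading term. The whole benefit of smoothing therefore lies in the difference

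$$\sigma^2/m-\mathrm{MSE}.\tag{1.1}$$

For twice differentiable $f$, a dense design, and the best bandwidth, they found (1.1) to be of order $m^{-4/3}$ when $\rho$ has a corner at 0, and of order $m^{-2}$ when $\rho$ is twice continuously differentiable. They also proposed choosing the bandwidth with the help of an estimate of $\rho$, and left the efficacy of this proposal open.

Three questions follow. How large can (1.1) be made by any method? Can that gain be obtained without knowing $\rho$ or the smoothness of $f$? Can it be obtained with no danger of making (1.1) negative? The last question matters because the gain is small, whereas the bias from a poor bandwidth need not be.

Later work on this model has mostly concerned particular linear smoothers or first-order rates. Rice and Silverman (1991) proposed cross-validation by deleting whole curves, and Hart and Wehrly (1993) proved that it selects an asymptotically optimal bandwidth. Benhenni and Degras (2014) gave MSE expansions for local polynomials. Bunea, Ivanescu, and Wegkamp (2011) obtained oracle inequalities for thresholding. Cai and Yuan (2011) found the minimax rate under a common design and showed that interpolation already attains it; see Berger, Hermann, and Holzmann (2023) for the supremum norm. Rates of this kind do not detect (1.1).

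The closest second-order results come from other models. Golubev and Levit (1996), for distribution functions, and Dalalyan, Golubev, and Tsybakov (2006), for a shift parameter, obtained second-order bounds of the type of Pinsker (1980). Dalalyan (2007) attained the latter adaptively. In finite dimensions, Levit (1980) and Bickel (1981) connected second-order minimax risk with a Dirichlet eigenvalue. We show that both kinds of bound occur for repeated measurements, and that a moment of the error spectrum separates them.

Our smoother uses shrinkage in blocks, an idea due to Efromovich and Pinsker (1984); see also Cavalier and Tsybakov (2001). The difficulty is that the covariance in a block is unknown and arbitrary. For known covariance, domination of the sample mean is classical (Bock 1975). For unknown covariance, the estimators of Berger, Bock, Brown, Casella, and Gleser (1977) need more observations than coordinates. Chételat and Wells (2012) allow fewer, but weight the loss by the inverse covariance. The general oracle bounds of Utpala and Sriperumbudur (2022) contain error terms and do not give domination. We use a form of the integration by parts device of Gleser (1986) to obtain exact domination and an asymptotically sharp oracle inequality together, under ordinary squared error.

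Section 2 gives the model and the criterion. Section 3 defines the smoother and states its finite-sample properties. Section 4 contains the asymptotic minimax theorems, and Section 5 evaluates some of their constants. Limitations are discussed in Section 6. The three theorems are proved in the Appendix.

## 2. THE MODEL AND THE CRITERION

We observe

$$y_i(x_j)=f(x_j)+\varepsilon_i(x_j),\qquad x_j=(j-\tfrac12)/n,\qquad i=1,\dots,m,\quad j=1,\dots,n,\tag{2.1}$$

where the $m$ error vectors are independent and have a common normal distribution with mean 0. In Section 3 their covariance matrix is arbitrary and may be singular. From Section 4 on we assume

$$\operatorname{cov}(\varepsilon_i(x_j),\varepsilon_i(x_l))=\sigma^2\rho(x_j-x_l),\qquad \rho(u)=\int e^{\mathrm i\omega u}\,dF(\omega),\tag{2.2}$$

where $\sigma>0$ and the symmetric probability measure $F$ do not depend on $m$ or $n$.

For functions on the design, put $\langle u,v\rangle=n^{-1}\sum_j u(x_j)\overline{v(x_j)}$ and $\|u\|^2=\langle u,u\rangle$. Projections and covariance operators refer to this inner product, and $u\otimes u$ is the map $v\mapsto\langle v,u\rangle u$. The inner product and norm of $L^2[0,1]$ carry the subscript 2. The *gain* of an estimator $\tilde f$ is

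$$G(\tilde f,f)=E\|\bar y-f\|^2-E\|\tilde f-f\|^2.\tag{2.3}$$

Under (2.2) this is $\sigma^2/m$ minus the mean average squared error, the criterion that Hart and Wehrly (1986) used for bandwidth selection.

For an integer $r\ge1$ and $B>0$, let $W(r,B)$ be the class of functions on $[0,1]$ such that $f^{(r-1)}$ is absolutely continuous and $\|f^{(r)}\|_2\le B$. No boundary conditions are imposed. The *minimax gain* is

$$G^*=\sup_{\tilde f}\ \inf_{f\in W(r,B)}G(\tilde f,f).\tag{2.4}$$

The supremum extends over all estimators, including those that use $\sigma,\rho,r$, and $B$. We write $G^L$ for the same quantity with $\tilde f$ restricted to linear functions of $\bar y$. Kernel, spline, and local polynomial estimators with nonrandom smoothing parameters are of this kind.

## 3. A DATA-BASED SMOOTHER

For $q=0,1,\dots$, divide $[2^q,2^{q+1})$ into $q+1$ half-open intervals of equal length. The integers $k\le n/2$ in one such interval form a *block* $J$ of *octave* $q$. Empty blocks are discarded.

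Let $H_J\subset\mathbb R^n$ be spanned by $\cos2\pi kx$ and $\sin 2\pi kx$, $k\in J$. Let $V_J$ consist of the vectors in $H_J$ that are orthogonal to all polynomials of degree at most $q$. This restriction removes boundary effects. The spaces $V_J$ are mutually orthogonal, and $\Pi_J$ denotes projection onto $V_J$.

Put $\nu=m-1$. The covariance operator $\Sigma$ of $\bar y$ has the unbiased estimator

$$\hat\Sigma=(m\nu)^{-1}\sum_{i=1}^m(y_i-\bar y)\otimes(y_i-\bar y).$$

With $\kappa=10^6$, define for each block

$$X=\Pi_J\bar y,\qquad t=\operatorname{tr}(\Pi_J\hat\Sigma\Pi_J),\qquad A=\Pi_J\hat\Sigma\Pi_J/t,$$

$$\zeta=[1-100(\operatorname{tr}A^2-1/\nu)]_+,\qquad Q=\|X\|^2+\kappa\langle X,AX\rangle,\qquad u=\kappa\langle X,AX\rangle/Q,$$

$$M=(2/\nu)\big[\zeta(1+u)I-400\{A-(\operatorname{tr}A^2)I\}\big].$$

Our estimator is

$$\hat f=\bar y-\sum_Jd_J,\qquad d_J=\frac{t\zeta}{Q}\Big[\zeta\Big(1-\frac{2u}{\nu}\Big)X+MAX\Big],\tag{3.1}$$

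with $d_J=0$ if $t=0$ or $X=0$.

When the noise in a block is spread over very many directions, $\zeta$ is near 1 and $u$ is near 0. Then $d_J$ is close to the James–Stein correction $tX/\|X\|^2$. The factor $\zeta$ turns shrinkage off when a few directions dominate the residuals. The remaining terms compensate for the use of $\hat\Sigma$ in place of $\Sigma$.

Let $\tau_J$ and $\lambda_J$ be the trace and the largest eigenvalue of $\Pi_J\Sigma\Pi_J$, and interpret $0/0$ as 0.

*Theorem 1.* Assume (2.1) with $m\ge4$, any $n$, any $f$, and any covariance matrix. Then, with $C=7\kappa$,

$$G(\hat f,f)\ \ge\ \sum_J\frac{(\tau_J-C\lambda_J)_+^2}{\tau_J+\|\Pi_Jf\|^2}\ \ge\ 0.\tag{3.2}$$

Consequently, for any constants $w_J\in[0,1]$, the linear smoother $f_w=\bar y-\sum_Jw_J\Pi_J\bar y$ satisfies

$$G(\hat f,f)\ge G(f_w,f)-2C\sum_Jw_J\lambda_J.\tag{3.3}$$

*Proof.* This is given in Section A.1.

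Theorem 1 is informative even for fixed $m$. If the eigenvalues of the $n\times n$ error covariance matrix stay bounded, as under short-range dependence, the last term of (3.3) is $O\{(\log n)^2/(mn)\}$. Four curves then suffice to match the best $f_w$ to this order, with no model for the correlation.

## 4. ASYMPTOTIC MINIMAX GAIN

We now assume (2.2), fix $r$ and $B$, and let $m,n\to\infty$ with no relation between them. For $b\ge0$ define

$$a_n(\omega)=\Big[\sum_{l\in\mathbb Z}(\omega+2\pi nl)^{-2r}\Big]^{-1/2},\qquad w(\omega)=\min\{1,b\,a_n(\omega)\},\tag{4.1}$$

where $a_n=0$ on $2\pi n\mathbb Z$, and put

$$\Phi(B)=\max_{b\ge0}\Big\{\frac{\sigma^2}{m}\int(2w-w^2)\,dF-b^2B^2\Big\}.\tag{4.2}$$

*Theorem 2.* Assume (2.1) and (2.2). Suppose that $F$ has a nonincreasing density on $(\omega_0,\infty)$ for some $\omega_0>0$, and that $\int|\omega|^r\,dF=\infty$. Then

$$G^*\ \sim\ G^L\ \sim\ \inf_{f\in W(r,B)}G(\hat f,f)\ \sim\ \Phi(B).$$

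*Proof.* This is given in Sections A.2–A.4.

*Corollary.* Suppose in addition that $F\{|\omega|>x\}\sim cx^{-\gamma}$ as $x\to\infty$, with $c>0$ and $0<\gamma<r$, and that $n^{2r-\gamma}/m\to\infty$. Then

$$G^*\sim\frac{r}{r-\gamma}\Big[\frac{r\gamma}{(r-\gamma)(2r-\gamma)B^2}\Big]^{\gamma/(2r-\gamma)}\Big(\frac{c\sigma^2}{m}\Big)^{2r/(2r-\gamma)}.\tag{4.3}$$

*Proof.* Put $b=x^{-r}$, where $x$ is a fixed multiple of $m^{1/(2r-\gamma)}$, so that $x=o(n)$. For fixed $L$ we have $a_n(\omega)\sim|\omega|^r$ uniformly on $|\omega|\le Lx$. The remaining frequencies have mass $O\{(Lx)^{-\gamma}\}$. Integrating by parts and letting $L\to\infty$ gives

$$\int(2w-w^2)\,dF\sim \frac{2r^2c\,x^{-\gamma}}{(r-\gamma)(2r-\gamma)}.$$

The objective in (4.2) is concave in $b$, so after rescaling its maximum converges to the maximum of the limit. That maximum is (4.3). ∎

Next suppose that $0<\int|\omega|^r\,dF<\infty$. Let $T$ be the operator on $L^2[0,1]$ with kernel $\sigma^2\rho^{(r)}(t-s)$. Let $\mu_1\ge\mu_2\ge\cdots$ be its nonzero singular values, and put $S=\sum\mu_j$. We show in Section A.5 that $0<S<\infty$. For even $r$, Mercer's theorem gives $S=\sigma^2|\rho^{(r)}(0)|$.

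For finite $p$ not exceeding the rank of $T$, define

$$\mathcal E(\phi)=4\sum_{j=1}^p\mu_j^2\int(\partial_j\phi)^2,\qquad \Lambda_p=\inf\mathcal E(\phi),\qquad\Lambda=\sup_p\Lambda_p.\tag{4.4}$$

The infimum is over smooth $\phi$ with $\int\phi^2=1$ and compact support in the open unit ball of $\mathbb R^p$. Thus $\Lambda_p/4$ is the smallest Dirichlet eigenvalue of the ellipsoid with semiaxes $1/\mu_1,\dots,1/\mu_p$.

*Theorem 3.* Assume (2.1), (2.2), and $0<\int|\omega|^r\,dF<\infty$.

(a) We have $G^L\sim S^2/(mB)^2$ and $G^*\sim\Lambda/(mB)^2$, where

$$S^2+\pi^2\mu_1^2e^{-S/(2\mu_1)}\ \le\ \Lambda\ \le\ \pi^2S^2.\tag{4.5}$$

(b) There is an estimator depending on $r$ and $B$, but not on $\sigma$ or $\rho$, whose smallest gain over $W(r,B)$ is asymptotic to $G^*$.

(c) If estimators $\tilde f$ have nonnegative gain throughout $W(r,2B)$ for all large $m$ and $n$, then

$$\limsup\ (mB)^2\inf_{f\in W(r,B)}G(\tilde f,f)\ \le\ \Lambda-\pi^2\mu_1^4/\Lambda.$$

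*Proof.* This is given in Section A.5.

*Remarks.*

1. Theorems 2 and 3 together cover every nonconstant $\rho$ whose spectral density is eventually nonincreasing. This includes the Ornstein–Uhlenbeck, Matérn, and powered exponential families. For $r=2$, the moment is finite exactly when $\rho$ is twice differentiable. The distinction that governs the bandwidth in Hart and Wehrly's Theorems 3 and 4 thus also decides whether linear smoothing is efficient.

2. In the setting of Theorem 2, the single estimator $\hat f$ does asymptotically as well as the best procedure that knows $\sigma,\rho,r$, and $B$. If stationarity or the smoothness assumption fails, Theorem 1 still guarantees that it is no worse than $\bar y$.

3. Part (c) shows that no such estimator exists in the setting of Theorem 3. It also shows that no estimator attains the minimax gain for both radii $B$ and $2B$.

4. The gain of a linear smoother depends only on two moments. In the setting of Theorem 2, normal errors are therefore asymptotically least favorable among all errors with covariance (2.2).

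## 5. NUMERICAL COMPARISONS

All values in this section come from closed-form expressions, with $r=2$.

First let $F$ have an eventually nonincreasing density, and let $1-\rho(u)\sim\alpha|u|$ as $u\to0$, with $\alpha>0$. The latter condition is equivalent to $F\{|\omega|>x\}\sim2\alpha/(\pi x)$ (Pitman 1968). If $n^3/m\to\infty$, (4.3) becomes

$$G^*\sim\Big(\frac{256}{3\pi^4}\Big)^{1/3}\Big(\frac{\alpha\sigma^2}{m}\Big)^{4/3}B^{-2/3}.\tag{5.1}$$

The numerical factor is .957. For comparison, integrate the expansion in Hart and Wehrly's Theorem 3 over $x$, using one bandwidth and ignoring boundary effects. The result is (5.1) with the factor $\frac34(C_K/\sigma_K)^{4/3}$, where $C_K$ and $\sigma_K$ are the mean difference and standard deviation of the kernel. For the Epanechnikov kernel this is .904, or 94% of the optimum.

The same calculation applied to their Theorem 4 gives $\sigma^4\rho''(0)^2/(mB)^2$. This is the linear minimax gain of Theorem 3, and it can be far below $G^*$. To illustrate, let $\rho(u)$ be proportional to $\sum_{k=1}^pk^{-2}\cos2\pi ku$. Then $T$ has $2p$ equal singular values, and $G^L/G^*\to p^2/j_{p-1}^2$, where $j_{p-1}$ is the first positive zero of the Bessel function of order $p-1$.

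*Table 1. Limiting Fraction of the Minimax Gain Available to Linear Smoothers*

| $p$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\lim G^L/G^*$ | .173 | .272 | .341 | .434 | .561 |

As $p\to\infty$ the fraction tends to 1, while $\rho$ tends to $1-6|u|(1-|u|)$ on $[-1,1]$, which has a corner.

At the other extreme, let $\rho(u)=\rho_0(\alpha u)$ with $\rho_0$ nonconstant and twice differentiable, and let $\alpha\to0$. Then $\sum\mu_j^2=\sigma^4\iint\rho''(t-s)^2\,ds\,dt\sim S^2$. Poincaré's inequality in each coordinate gives $\Lambda\ge\pi^2\sum\mu_j^2$, so $S^2/\Lambda\to1/\pi^2$. With smooth, strongly correlated errors, linear smoothers obtain only about a tenth of the minimax gain.

## 6. DISCUSSION

The constants in (3.1) were chosen to keep the proof short. The guarantee $G\ge0$ holds for all $m\ge4$, but (3.2) certifies a positive gain only when some $\tau_J/\lambda_J$ is very large. Much smaller constants would be needed before $\hat f$ could be recommended for data sets of ordinary size.

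Our results concern error averaged over an equally spaced design. They do not give the minimax value of (1.1) at a single point. Normality is used in an essential way in Theorem 1. We also do not know how far the monotonicity condition in Theorem 2 can be relaxed.

Finally, Theorem 3(c) shows that an estimator that is never worse than $\bar y$ must give up part of the gain when the errors are smooth. The exact size of that part remains to be found.

## APPENDIX: PROOFS OF THEOREMS 1–3

Write $\bar\varepsilon=\bar y-f$. An estimator $\bar y-d$ has gain $E[2\langle\bar\varepsilon,d\rangle-\|d\|^2]$. For given $\sigma$ and $\rho$ the statistic $\bar y$ is sufficient. By the Rao–Blackwell theorem, we may take $d$ to be a function of $\bar y$ when bounding gains from above.

### A.1 Proof of Theorem 1

Since $d_J\in V_J$, the gain is a sum over blocks. Fix $J$, work in $V_J$, and drop the subscript. Then $X\sim N(\theta,\Sigma)$ with $\theta=\Pi_Jf$. Helmert's transformation gives $\hat\Sigma=\nu^{-1}\sum_{i=1}^\nu Y_i\otimes Y_i$, where the $Y_i$ are $N(0,\Sigma)$ and are independent of each other and of $X$.

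Let $z=\operatorname{tr}A^2-1/\nu$. The nonzero eigenvalues of $A$, padded with zeros to a list of length $\nu$, sum to 1. Their squared deviations from $1/\nu$ sum to $z$. Hence $0\le\zeta\le1$, and

$$\zeta>0\quad\text{implies}\quad\|A\|_{\rm op}\le\tfrac13+\tfrac1{10}.\tag{A.1}$$

If $\Sigma$ has rank at most 2, then $d=0$ by (A.1). Also $\tau\le2\lambda$, so the claim for this block is trivial. Assume that the rank is at least 3, which gives $E\|X\|^{-2}<\infty$.

*An identity.* Put $h_i=t\zeta^2\langle Y_i,X\rangle/(\nu Q)$ and $\mathcal D=\nu^{-1}\sum_i\langle Y_i,X\rangle\nabla_{Y_i}$. Direct differentiation gives

$$\mathcal Dt=\frac2\nu\,tAX,\qquad\mathcal DQ=\frac2\nu\,uQ(X-AX),\qquad\mathcal Dz=\frac4\nu\{A-(\operatorname{tr}A^2)I\}AX.$$

The derivative of $\zeta^2$ with respect to $z$ is $-200\zeta$. Therefore

$$\sum_i\nabla_{Y_i}h_i=\frac{t\zeta^2}{Q}X+\mathcal D\Big(\frac{t\zeta^2}{Q}\Big)=d,$$

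$$\sum_i\langle Y_i,\nabla_Xh_i\rangle=\frac{t^2\zeta^2}{Q}\Big[1-\frac{2\langle X,AX\rangle+2\kappa\|AX\|^2}{Q}\Big]=:\Xi .$$

The joint distribution is unchanged when $(X-\theta,Y_i)$ is replaced by

$$\big((X-\theta)\cos s+Y_i\sin s,\ \ Y_i\cos s-(X-\theta)\sin s\big).$$

Differentiating $Eh_i$ at $s=0$ and summing over $i$ yields

$$E\langle X-\theta,d\rangle=E\,\Xi.\tag{A.2}$$

To justify the differentiation, first replace $Q$ by $Q+\eta$ with $\eta>0$. Each $h_i$ is then continuously differentiable with polynomially bounded gradient. This holds at $Y_1=\cdots=Y_\nu=0$ as well, because $h_i$ is homogeneous of degree 3 in the $Y$'s. The corresponding $\|d\|$ and $|\Xi|$ are bounded, uniformly in $\eta$, by multiples of $t/\|X\|$ and $t^2/\|X\|^2$. Dominated convergence as $\eta\to0$ gives (A.2).

*A pointwise bound.* The symmetric operator $M$ commutes with $A$, and $\|M\|_{\rm op}\le\frac23\cdot402=268$. We also have

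$$\|X\|^2=(1-u)Q,\qquad\langle X,AX\rangle=uQ/\kappa,\qquad\|AX\|^2\le\|A\|_{\rm op}\,uQ/\kappa.$$

Together with (A.1), these give

$$\|d\|^2\le\frac{t^2\zeta^2}{Q}\Big[1-u+\frac{2\cdot268+268^2}{\kappa}u\Big],\qquad\Xi\ge\frac{t^2\zeta^2}{Q}\Big[1-\Big(\frac2\kappa+\frac{13}{15}\Big)u\Big].$$

Since $(1-.81u)(1+5u)\ge1$ on $[0,1]$,

$$2\Xi-\|d\|^2\ \ge\ \frac{t^2\zeta^2}{Q}(1-.81u)\ \ge\ \frac{t^2\zeta^2}{Q(1+5u)}\ \ge\ \frac{(t\zeta)^3}{t\|X\|^2+6\kappa\langle X,\hat\Sigma X\rangle}.$$

*Expectations.* By independence, the last denominator has mean at most $(\tau+6\kappa\lambda)(\tau+\|\theta\|^2)$. By (A.2) and the Cauchy–Schwarz and Jensen inequalities, the gain in the block is at least

$$\frac{\{E(t\zeta)\}^3}{(\tau+6\kappa\lambda)(\tau+\|\theta\|^2)}.$$

Normal moments give

$$Et=\tau,\qquad\operatorname{var}t=\frac2\nu\operatorname{tr}\Sigma^2,\qquad E\operatorname{tr}\hat\Sigma^2=\frac{\tau^2}\nu+\Big(1+\frac1\nu\Big)\operatorname{tr}\Sigma^2.$$

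As $\operatorname{tr}\Sigma^2\le\lambda\tau$, it follows that $E(t^2z)\le\frac43\lambda\tau$ and $P(t<\tau/2)\le8\lambda/(3\tau)$. Moreover,

$$t(1-\zeta)\le(\tau/2)\,1\{t<\tau/2\}+200\,t^2z/\tau,$$

so $E(t\zeta)\ge\tau-268\lambda$. If $x=\lambda/\tau<1/C$, then

$$(1-268x)^3/(1+6\kappa x)\ge1-Cx\ge(1-Cx)^2.$$

This proves (3.2). Finally,

$$G(f_w,f)=\sum_J\{2w_J\tau_J-w_J^2(\tau_J+\|\Pi_Jf\|^2)\},$$

and (3.3) follows from $x_+^2/y\ge2wx-w^2y$, valid for $y>0$ and $w\ge0$. ∎

### A.2 Preliminaries for Theorem 2

For $|\omega|\le\pi n$ we can write $a_n(\omega)=|\omega|^r\beta(\omega/n)$, where $\beta$ is continuous on $[-\pi,\pi]$ and $\beta(0)=1$. Also $\frac12\le\beta\le1$, because

$$\beta(x)^{-2}\le\sum_l\frac{x^2}{(x+2\pi l)^2}=\frac{(x/2)^2}{\sin^2(x/2)}<4.$$

Hence

$$w(x)\le2(x/y)^rw(y),\qquad0<y\le x\le\pi n.\tag{A.3}$$

Let $b$ be the maximizer in (4.2), which is positive, and put $I_n=\int w\,dF$. The first-order condition and the identity $ba_n(1-w)=w(1-w)$ give

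$$\frac{\sigma^2}{m}\int a_n(1-w)\,dF=bB^2,\qquad\Phi(B)=\frac{\sigma^2}{m}I_n\ge b^2B^2.\tag{A.4}$$

Thus $b\to0$. Fatou's lemma and the infinite moment then give

$$I_n/b\ \ge\ \int a_n(1-w)\,dF\ \to\ \infty.\tag{A.5}$$

The function $a_n$ has period $2\pi n$, as does the integrand in (2.2) at $u=x_j-x_l$. For the rest of the proof of Theorem 2 we may therefore fold $F$ onto $[-\pi n,\pi n]$. If $s$ is the original density, the folded measure has density $s_n(\omega)=\sum_ls(\omega+2\pi nl)$ for $|\omega|>\omega_0$. Comparing the terms with $l\ge0$ and those with $l<0$ separately with $\sum_{l\ge0}s(y+2\pi nl)$ gives

$$s_n(x)\le2s_n(y),\qquad\omega_0<y\le x\le\pi n.\tag{A.6}$$

Let $e_\omega(x)=e^{\mathrm i\omega x}$. Summation of a geometric series and Parseval's identity give

$$|\langle e_\omega,e_{\omega'}\rangle|\le\frac{\pi}{\operatorname{dist}(\omega-\omega',2\pi n\mathbb Z)},\qquad\int_{-\pi n}^{\pi n}|\langle v,e_\omega\rangle|^2\,d\omega=2\pi\|v\|^2.\tag{A.7}$$

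*Lemma.* Put $a_J=\min_{k\in J}a_n(2\pi k)$. For real or complex $f$ with $f^{(r)}\in L^2[0,1]$,

$$\sum_Ja_J^2\|\Pi_Jf\|^2\le\|f^{(r)}\|_2^2,$$

where the sum is over blocks of octave at least $r$.

*Proof.* Expand $f^{(r)}=\sum_kg_ke_{2\pi k}$. Then $f$ differs from $f_0=\sum_{k\ne0}g_k(2\pi\mathrm ik)^{-r}e_{2\pi k}$ by a polynomial of degree at most $r$, which these $\Pi_J$ annihilate. On the design, $e_{2\pi(k+nl)}=(-1)^le_{2\pi k}$. For $0<|k|\le n/2$ the Cauchy–Schwarz inequality therefore gives

$$a_n(2\pi k)^2|\langle f_0,e_{2\pi k}\rangle|^2\le\sum_l|g_{k+nl}|^2.$$

Sum over the nonzero $k$ in $(-n/2,n/2]$ and use $V_J\subset H_J$. ∎

### A.3 Attainment of $\Phi(B)$

Fix $\delta\in(0,1)$ and put $z_q=\delta2^q$. Fix $q_0\ge r$ with $z_{q_0}>2\omega_0$. Let $w_J=\min(1,ba_J)$ for blocks of octave $q\ge q_0$, and $w_J=0$ otherwise. Below, $q$ is the octave of $J$, sums are restricted to $q\ge q_0$, and $C_r$ denotes constants depending only on $r$.

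Put $c_J=2w_J-w_J^2$ and $c(\omega)=2w(\omega)-w(\omega)^2$. By the Lemma,

$$G(f_w,f)\ge\sum_Jc_J\tau_J-b^2B^2,\qquad f\in W(r,B).\tag{A.8}$$

*Largest eigenvalues.* For a unit vector $v$, (A.6) and (A.7) imply

$$\int_{|\omega|\ge z_q}|\langle v,e_\omega\rangle|^2\,dF\le D_q:=8\pi F\big((z_q/2,z_q]\big)/z_q.$$

By (A.3), $w_J\le C_r\delta^{-r}w(\omega)$ on $(z_q/2,z_q]$. These intervals are disjoint, and octave $q$ has at most $q+1$ blocks. Hence

$$\sum_J(q+1)w_JD_q\le\eta I_n,\qquad\eta=C_r\delta^{-r-1}\sup_{q\ge q_0}(q+1)^22^{-q}.\tag{A.9}$$

Now let $0<|\omega|<z_q$. The Lemma applied to $e_\omega$ shows that $\sum\|\Pi_Je_\omega\|^2$, taken over the blocks of octave $q$, is at most $(|\omega|/2^q)^{2r}$. Also $w_J\le C_r(2^q/|\omega|)^rw(\omega)$. Summing a geometric series in $q$, and noting that $\Pi_Je_0=0$, we obtain

$$\sum_Jw_J\|\Pi_Je_\omega\|^2\,1\{|\omega|<z_q\}\le C_r\delta^rw(\omega).$$

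Since $\langle v,\Sigma v\rangle=(\sigma^2/m)\int|\langle v,e_\omega\rangle|^2\,dF$, these bounds and (A.4) give

$$\sum_Jw_J\lambda_J\le(\eta+C_r\delta^r)\,\Phi(B).\tag{A.10}$$

*Traces.* Let $P_J$ be the projection onto $H_J$. The codimension of $V_J$ in $H_J$ is at most $q+1$, so

$$\frac{m\tau_J}{\sigma^2}=\int\|\Pi_Je_\omega\|^2\,dF\ge\int_{|\omega|\ge z_q}\|P_Je_\omega\|^2\,dF-(q+1)D_q.$$

The weights $|\langle e_\omega,e_{2\pi k}\rangle|^2$, $-n/2<k\le n/2$, sum to 1. By (A.7), those with $\big||\omega|-2\pi|k|\big|>|\omega|^{1/2}$ have total $O(|\omega|^{-1/2})$.

When $|\omega|$ is large, each remaining $|k|$ lies in a block with $q\ge q_0$ and $z_q\le|\omega|$. That block has relative width at most $1/(q+1)$. By uniform continuity of $\beta$, it satisfies $a_J/a_n(\omega)\to1$ as $|\omega|\to\infty$, uniformly in $n$.

The function $x\mapsto1-(1-x)_+^2$ is concave and nondecreasing and vanishes at 0. Hence there is an $L$, not depending on $m$ or $n$, such that

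$$\sum_Jc_J\|P_Je_\omega\|^2\,1\{|\omega|\ge z_q\}\ge(1-\delta)c(\omega),\qquad L\le|\omega|\le\pi n.$$

By (A.5), $\int_{|\omega|<L}c\,dF\le2bL^r=o(I_n)$. Using $c\le2w$, $c_J\le 2w_J$, and (A.9), we find

$$\sum_Jc_J\tau_J\ge\frac{\sigma^2}{m}\int c\,dF-\{2\delta+2\eta+o(1)\}\Phi(B).$$

By (A.8), $G(f_w,f)\ge\{1-2\delta-2\eta-o(1)\}\Phi(B)$ uniformly on $W(r,B)$. By (3.3) and (A.10), the gain of $\hat f$ is smaller by at most $2C(\eta+C_r\delta^r)\Phi(B)$.

Choose $\delta$ small and then $q_0$ large. Both $G^L$ and $\inf_{W(r,B)}G(\hat f,f)$ are then seen to be at least $\{1-o(1)\}\Phi(B)$.

### A.4 The Upper Bound in Theorem 2

Fix $\eta\in(0,1)$ and put $B_1=(1-\eta)B$. In this section $b$ and $w$ correspond to the radius $B_1$. The first term of (4.2) is concave in $b$ and vanishes at 0. Substituting $(1-\eta)^2b$ for $b$ therefore shows that

$$\Phi(B_1)\le(1-\eta)^{-2}\Phi(B).\tag{A.11}$$

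Let $F_m=(\sigma^2/m)F$ and $dN=a_n(1-w)\,dF_m$. By (A.4), the total mass of $N$ is $|N|=bB_1^2$.

*The measure $N$ spreads out.* We claim that

$$\Delta:=|N|^{-2}\iint|\langle e_\omega,e_{\omega'}\rangle|\,dN(\omega)\,dN(\omega')\to0.\tag{A.12}$$

For fixed $L>8\omega_0$, (A.5) gives $N([-L,L])=o(|N|)$. Suppose that $L<x\le\pi n$ and $w(x)<1$. For $y\in[x/8,x/4]$ we have

$$a_n(y)\ge8^{-r}a_n(x)/2,\qquad w(y)\le\tfrac12,\qquad s_n(y)\ge s_n(x)/2.$$

The density of $N$ on this interval is thus at least $8^{-r-1}$ times its density at $x$. Hence the density at $x$ is at most $8^{r+2}|N|/x$.

Since $L$ is arbitrary, intervals of any fixed length have $N$-measure $o(|N|)$, uniformly in their position. Now (A.7) gives (A.12).

*A Gaussian prior.* Put $\psi_0=1$ and, for $0<|\omega|\le\pi n$,

$$\psi_\omega(t)=a_n(\omega)^2\sum_l(-1)^l(\omega+2\pi nl)^{-2r}e^{\mathrm i(\omega+2\pi nl)t}.$$

This function equals $e_\omega$ on the design, and $\|\psi_\omega^{(r)}\|_2=a_n(\omega)$. It also satisfies $\psi_\omega(t+1/n)=e^{\mathrm i\omega/n}\psi_\omega(t)$. Splitting $[0,1]$ into $n$ equal intervals therefore gives

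$$|\langle\psi_\omega^{(r)},\psi_{\omega'}^{(r)}\rangle_2|\le a_n(\omega)a_n(\omega')\,|\langle e_\omega,e_{\omega'}\rangle|.\tag{A.13}$$

For $\epsilon\in(0,1)$ let $w_*=\max(w,\epsilon)$ and $dH=(1/w_*-1)\,dF_m$. Then $H$ is finite, and

$$a_n^2\,dH\le dN/b,\qquad w_*a_n\,dH\le dN.$$

Take independent Hermitian Gaussian random measures $Z_1$ and $Z_2$ with control measures $F_m$ and $H$. Set

$$\bar\varepsilon=\int e_\omega\,dZ_1,\qquad f=\int\psi_\omega\,dZ_2,\qquad U=\int w_*e_\omega\,d(Z_1+Z_2),\qquad R=\bar\varepsilon-U.$$

Here $\bar\varepsilon$ has the distribution required by the model. The function $f$ is an independent real Gaussian element of the Sobolev space of order $r$.

Because $w_*\,d(F_m+H)=dF_m$, the vector $R$ is uncorrelated with $\bar y=f+\bar\varepsilon$, and hence independent of it. For the same reason,

$$E\|U\|^2=\int w_*\,dF_m\le\Phi(B_1)+\epsilon\sigma^2/m.$$

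Let $g=f^{(r)}$, and let $\mathcal C$ be the cross-covariance operator $\mathcal Cv=E[R\langle g,v\rangle_2]$. The variance of $\|g\|_2^2$ is twice the squared Hilbert–Schmidt norm of the covariance of $g$. From (A.13),

$$E\|g\|_2^2\le B_1^2,\qquad\operatorname{var}\|g\|_2^2\le2\Delta B_1^4,\qquad\|\mathcal C\|_{\rm HS}^2\le\Delta\,b^2B_1^4.$$

*Restriction to the class.* Choose a continuously differentiable $h_0$ with values in $[0,1]$ that equals 1 on $[0,1-\eta]$, vanishes on $[1,\infty)$, and has $|h_0'|\le2/\eta$. Put $h=h_0(\|g\|_2^2/B^2)$. Chebyshev's inequality gives $Eh^2\ge1-2\Delta/\eta^2$.

Conditionally on $\bar y$, the vector $R$ still has mean 0 and cross-covariance $\mathcal C$ with $g$. Gaussian integration by parts gives

$$E[h^2R\mid\bar y]=2E[hZ\mid\bar y],\qquad Z=2B^{-2}h_0'(\|g\|_2^2/B^2)\,\mathcal Cg.$$

By (A.4), $\|Z\|\le(4/\eta)\{\Delta\,\Phi(B_1)\}^{1/2}$.

Suppose that $\bar y-d(\bar y)$ has gain at least $G_0\ge0$ on $W(r,B)$. Since $h$ vanishes when $f$ is outside this class, $E\|hd\|^2<\infty$, and

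$$G_0\,Eh^2\le E\big[h^2\{2\langle\bar\varepsilon,d\rangle-\|d\|^2\}\big]=E\big[2\langle hU+2Z,hd\rangle-\|hd\|^2\big]\le E\|hU+2Z\|^2.$$

Letting $\epsilon\to0$ yields

$$G^*(1-2\Delta/\eta^2)\le\Phi(B_1)\,(1+8\Delta^{1/2}/\eta)^2.$$

By (A.11) and (A.12), $\limsup G^*/\Phi(B)\le(1-\eta)^{-2}$. Since $\eta$ is arbitrary, this and Section A.3 prove Theorem 2. ∎

### A.5 Proof of Theorem 3

*The operator.* By (2.2), $T=T_1T_2^*$, where $T_1$ and $T_2$ map $L^2(F)$ to $L^2[0,1]$ and have kernels $\sigma^2(\mathrm i\omega)^r|\omega|^{-r/2}e^{\mathrm i\omega t}$ and $|\omega|^{r/2}e^{\mathrm i\omega s}$. Both are Hilbert–Schmidt, so $S<\infty$. If $T$ were 0, then $\rho$ would be a polynomial near 0, and the high even moments of $F$ would vanish. Hence $S>0$.

Identify vectors with step functions, and define

$$T_{(n)}v(t)=\frac{\sigma^2}{n}\sum_l\rho^{(r)}(t-x_l)v(x_l).$$

This operator results from replacing $s$ by the nearest design point in the kernel of $T_2$. By dominated convergence, the change in $T_2$ tends to 0 in Hilbert–Schmidt norm. Thus $T_{(n)}\to T$ in trace norm.

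The $\ell^1$ distance between the singular value sequences of two operators is at most the trace norm of their difference (Simon 2005, chap. 1). The singular values $\mu_{jn}$ of $T_{(n)}$ therefore converge in $\ell^1$ to the $\mu_j$.

*The eigenvalue.* Restriction to slices of the ball shows that $\Lambda_p$ is nondecreasing in $p$.

Put $S'=\sum_{j>p}\mu_j$. Take a test function on the ball of radius $(1-\eta)^{1/2}$ in $\mathbb R^p$. For finitely many further coordinates, multiply it by $\cos\{\pi u_j/(2c_j)\}1\{|u_j|<c_j\}$, where $c_j^2=\eta\mu_j/S'$. This shows that $\Lambda\le\Lambda_p/(1-\eta)+\pi^2S'^2/\eta$. Minimizing over $\eta$ gives

$$\Lambda_p^{1/2}\le\Lambda^{1/2}\le\Lambda_p^{1/2}+\pi\sum_{j>p}\mu_j.\tag{A.14}$$

The case $p=0$, with $\Lambda_0=0$, is the upper bound in (4.5).

Each $\Lambda_p$ is monotone and homogeneous in its positive coefficients, and hence continuous in them. If $\Lambda^{(n)}$ denotes $\Lambda$ computed from the $\mu_{jn}$, it follows from (A.14) that $\Lambda^{(n)}\to\Lambda$.

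For the lower bound in (4.5), let $\phi$ be as in (4.4). Integration by parts gives

$$\mathcal E(\phi)=2S\sum_{j\le p}\mu_j-S^2\int|u|^2\phi^2+\sum_{j\le p}\int(2\mu_j\partial_j\phi+Su_j\phi)^2.$$

With $\phi_1=\phi\exp\{Su_1^2/(4\mu_1)\}$, the term $j=1$ of the last sum is at least

$$4\mu_1^2e^{-S/(2\mu_1)}\int(\partial_1\phi_1)^2\ge\pi^2\mu_1^2e^{-S/(2\mu_1)},$$

by Poincaré's inequality on $(-1,1)$. Use $\int|u|^2\phi^2\le1$ and increase $p$ to obtain (4.5).

*Upper bounds on the gain.* Let $v_1,\dots,v_n$ be an orthonormal basis of right singular vectors of $T_{(n)}$. For $t\in\mathbb R^n$ put

$$f_t(x)=\sum_jt_j\,\frac{\sigma^2}{n}\sum_l\rho(x-x_l)v_j(x_l).$$

Then $\|f_t^{(r)}\|_2^2=\sum\mu_{jn}^2t_j^2$, and $f_t=m\sum_jt_j\Sigma v_j$ on the design. The distributions of $\bar y$ form an exponential family with scores $m\langle\bar\varepsilon,v_j\rangle$.

Let $b_j(t)=E_t\langle d,v_j\rangle$. On any open set where the risk is finite,

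$$G(\bar y-d,f_t)\le\sum_j\{(2/m)\,\partial_jb_j-b_j^2\}.\tag{A.15}$$

Multiply by $\phi^2$, where $\phi$ is smooth with compact support in that set. Integrating by parts and completing the square gives

$$\int\phi^2\,G(\bar y-d,f_t)\,dt\le\frac4{m^2}\int|\nabla\phi|^2\,dt.\tag{A.16}$$

Coordinates with $\mu_{jn}=0$ are unconstrained, and their contribution can be made arbitrarily small by spreading $\phi$ in those directions. In the others, substitute $u_j=\mu_{jn}t_j/B$. We obtain $(mB)^2G^*\le\Lambda^{(n)}$.

If $d$ is linear, then $b_j=\sum_kb_{jk}t_k$. Average (A.15) over independent signs $t_j=\pm c_j$, where $c_j^2=B^2/(\mu_{jn}\sum_k\mu_{kn})$, letting $c_j\to\infty$ when $\mu_{jn}=0$. The average is at most

$$\sum_j(2b_{jj}/m-c_j^2b_{jj}^2)\le\sum_j(mc_j)^{-2}.$$

Hence $(mB)^2G^L\le(\sum_j\mu_{jn})^2$, which tends to $S^2$.

*Attainment.* A *candidate* $c$ consists of an integer $p$, functions $g_1,\dots,g_p\in C_c^\infty(0,1)$, continuous functions $v_1,\dots,v_p$, and a map $\xi\in C_c^\infty(\mathbb R^p,\mathbb R^p)$. Let $D$ be the forward difference with step $1/n$, and put

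$$\hat u_k=n^{r-1}\sum_{l=1}^{n-r}g_k(x_l)\,D^r\bar y(x_l),\qquad\tilde f_c=\bar y-\frac1m\sum_j\xi_j(\hat u)v_j.$$

Let $\mathcal B$ be the density of a sum of $r$ independent uniform variables on $[0,1]$. Then $E\hat u_k=\langle g_{kn},f^{(r)}\rangle_2$, where $g_{kn}(t)=\sum_lg_k(x_l)\mathcal B\{n(t-x_l)\}$ converges uniformly to $g_k$. Summation by parts shows that $\operatorname{var}\hat u_k\le C_c\sigma^2/m$. Here and below, $C_c$ depends only on the candidate and $r$.

Put

$$A_{jk}=m\operatorname{cov}(\langle\bar y,v_j\rangle,\hat u_k)=\langle g_{kn},T_{(n)}v_j\rangle_2,$$

which tends to $\langle g_k,Tv_j\rangle_2$. Stein's identity gives $m^2G(\tilde f_c,f)=E\,\Psi_c(\hat u,A)$, where

$$\Psi_c(u,A)=2\sum_{j,k}A_{jk}\,\partial_k\xi_j(u)-\Big\|\sum_j\xi_j(u)v_j\Big\|^2.$$

Let $L_c(A)$ be the infimum of $\Psi_c(u,A)$ over the known set $\{E\hat u:f\in W(r,B)\}$. Let $\hat A$ be $A$ computed from $\hat\Sigma$ in place of $\Sigma$. The function $\Psi_c$ is Lipschitz in each argument, so

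$$m^2\inf_{W(r,B)}G(\tilde f_c,f)\ge L_c(A)-\frac{C_c(1+\sigma^3)}{m^{1/2}},\qquad E|L_c(\hat A)-L_c(A)|\le\frac{C_c\sigma^2}{m^{1/2}}.\tag{A.17}$$

Fix $p$ and $\eta>0$. Let $\phi$ be the positive principal Dirichlet eigenfunction of $-4\sum_{j\le p}\mu_j^2\partial_j^2$ on the ball of radius $(1+2\eta)B$. Choose $\xi$ so that $\xi_j=-2\mu_j\partial_j\log\phi$ on the ball of radius $(1+\eta)B$. On this smaller ball,

$$\sum_j(2\mu_j\partial_j\xi_j-\xi_j^2)=-4\sum_j\mu_j^2\,\partial_j^2\phi/\phi=\Lambda_p/\{(1+2\eta)B\}^2.$$

Take the $g_j$ and $v_j$ close in $L^2$ to the left and right singular functions of $T$. For large $n$, the matrix $A$ is then close to $\operatorname{diag}(\mu_j)$, the Gram matrix of the $v_j$ is close to the identity, and $|E\hat u|\le(1+\eta)B$ on $W(r,B)$. It follows that

$$\sup_c\ \liminf_{n\to\infty}L_c(A)\ge\Lambda/B^2.\tag{A.18}$$

This remains true if $c$ is restricted to a fixed countable family that is dense for each $p$, in $L^2$ for the $g_j$ and $v_j$ and in the $C^1$ norm for $\xi$. Such a family can be chosen without reference to $\sigma$ or $\rho$.

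Enumerate the family, and let $k_m\to\infty$ so slowly that $\sum_{c\le k_m}C_c\le m^{1/4}$ for large $m$. Let $\hat c$ maximize $L_c(\hat A)$ over $c\le k_m$. Because $\hat c$ is independent of $\bar y$, (A.17) gives

$$m^2\inf_{W(r,B)}G(\tilde f_{\hat c},f)\ge\max_{c\le k_m}L_c(A)-o(1).$$

Together with (A.18), this proves (b) and the assertion about $G^*$ in (a).

For $G^L$, use the same $g_j$ and $v_j$ with the linear map $\xi(u)=su$, where $s=B^{-2}\sum_{j\le p}\mu_j$. Stein's identity still applies. Up to an arbitrarily small error, $m^2$ times the gain is eventually at least

$$2s\sum_{j\le p}\mu_j-s^2B^2=\Big(\sum_{j\le p}\mu_j\Big)^2\Big/B^2.$$

Increasing $p$ completes (a).

*Part (c).* Fix $n$, and write $\Lambda$ and $\mu_j$ for $\Lambda^{(n)}$ and $\mu_{jn}$. Let $G_0$ be the smallest gain over $W(r,B)$. By (A.16) and the hypothesis,

$$(mB)^2G_0\int_{|u|<1}\phi^2\le\mathcal E(\phi)\tag{A.19}$$

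for every smooth $\phi$ with compact support in $|u|<2$. By approximation, this holds for every $\phi\in H_0^1$ of that ball.

Let $\phi$ be the normalized principal eigenfunction on the unit ball, and put $E_1=4\mu_1^2\int(\partial_1\phi)^2$. Then $\pi^2\mu_1^2\le E_1\le\Lambda$. Stretch $\phi$ by the factor $1+\eta$ in its first coordinate and renormalize, where $\eta=2\mu_1^2/\Lambda<\frac12$. The energy becomes

$$\Lambda-E_1\{1-(1+\eta)^{-2}\}\le\Lambda-\eta E_1.$$

The mass that leaves the unit ball comes from the two ends of each chord parallel to the first axis. Each end has length at most $\eta$, and $\phi$ vanishes at its outer endpoint. The lost mass is therefore at most $\eta^2\int(\partial_1\phi)^2=\eta E_1/(2\Lambda)$. By (A.19),

$$(mB)^2G_0\le\frac{\Lambda-\eta E_1}{1-\eta E_1/(2\Lambda)}\le\Lambda-\frac{\eta E_1}{2}\le\Lambda-\frac{\pi^2\mu_1^4}{\Lambda}.$$

Letting $n\to\infty$ proves (c). ∎

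## REFERENCES

Benhenni, K., and Degras, D. (2014), "Local Polynomial Estimation of the Mean Function and Its Derivatives Based on Functional Data and Regular Designs," *ESAIM: Probability and Statistics*, 18, 881–899.

Berger, J., Bock, M. E., Brown, L. D., Casella, G., and Gleser, L. (1977), "Minimax Estimation of a Normal Mean Vector for Arbitrary Quadratic Loss and Unknown Covariance Matrix," *The Annals of Statistics*, 5, 763–771.

Berger, M., Hermann, P., and Holzmann, H. (2023), "From Dense to Sparse Design: Optimal Rates Under the Supremum Norm for Estimating the Mean Function in Functional Data Analysis," arXiv:2306.04550.

Bickel, P. J. (1981), "Minimax Estimation of the Mean of a Normal Distribution When the Parameter Space Is Restricted," *The Annals of Statistics*, 9, 1301–1309.

Bock, M. E. (1975), "Minimax Estimators of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 3, 209–218.

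Bunea, F., Ivanescu, A. E., and Wegkamp, M. H. (2011), "Adaptive Inference for the Mean of a Gaussian Process in Functional Data," *Journal of the Royal Statistical Society*, Ser. B, 73, 531–558.

Cai, T. T., and Yuan, M. (2011), "Optimal Estimation of the Mean Function Based on Discretely Sampled Functional Data: Phase Transition," *The Annals of Statistics*, 39, 2330–2355.

Cavalier, L., and Tsybakov, A. B. (2001), "Penalized Blockwise Stein's Method, Monotone Oracles and Sharp Adaptive Estimation," *Mathematical Methods of Statistics*, 10, 247–282.

Chételat, D., and Wells, M. T. (2012), "Improved Multivariate Normal Mean Estimation With Unknown Covariance When $p$ Is Greater Than $n$," *The Annals of Statistics*, 40, 3137–3160.

Dalalyan, A. S. (2007), "Stein Shrinkage and Second-Order Efficiency for Semiparametric Estimation of the Shift," *Mathematical Methods of Statistics*, 16, 42–62.

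Dalalyan, A. S., Golubev, G. K., and Tsybakov, A. B. (2006), "Penalized Maximum Likelihood and Semiparametric Second-Order Efficiency," *The Annals of Statistics*, 34, 169–201.

Efromovich, S. Yu., and Pinsker, M. S. (1984), "A Learning Algorithm for Nonparametric Filtering," *Automation and Remote Control*, 45, 1434–1440.

Gleser, L. J. (1986), "Minimax Estimators of a Normal Mean Vector for Arbitrary Quadratic Loss and Unknown Covariance Matrix," *The Annals of Statistics*, 14, 1625–1633.

Golubev, G. K., and Levit, B. Ya. (1996), "On the Second Order Minimax Estimation of Distribution Functions," *Mathematical Methods of Statistics*, 5, 1–31.

Hart, J. D., and Wehrly, T. E. (1986), "Kernel Regression Estimation Using Repeated Measurements Data," *Journal of the American Statistical Association*, 81, 1080–1088.

——— (1993), "Consistency of Cross-Validation When the Data Are Curves," *Stochastic Processes and Their Applications*, 45, 351–361.

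Levit, B. Ya. (1980), "On Asymptotic Minimax Estimates of the Second Order," *Theory of Probability and Its Applications*, 25, 552–568.

Pinsker, M. S. (1980), "Optimal Filtering of Square-Integrable Signals in Gaussian Noise," *Problems of Information Transmission*, 16, 120–133.

Pitman, E. J. G. (1968), "On the Behaviour of the Characteristic Function of a Probability Distribution in the Neighbourhood of the Origin," *Journal of the Australian Mathematical Society*, 8, 423–443.

Rice, J. A., and Silverman, B. W. (1991), "Estimating the Mean and Covariance Structure Nonparametrically When the Data Are Curves," *Journal of the Royal Statistical Society*, Ser. B, 53, 233–243.

Simon, B. (2005), *Trace Ideals and Their Applications* (2nd ed.), Providence, RI: American Mathematical Society.

Utpala, S., and Sriperumbudur, B. K. (2022), "Shrinkage Estimation of Higher Order Bochner Integrals," arXiv:2207.06357.
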